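# Counting Communities with a Ridge Penalty: Ghost Factors and a 5/8 Law in Multi-Layer Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Factorization methods for multi-layer networks usually take the number of communities as an input. The penalized alternating factorization of Liu, Wang and Liu also carries a ridge penalty, introduced to make the iteration converge. We ask whether this penalty can find the number of communities by switching off surplus columns. We treat the objective with tied community matrices, equal layer weights and no attribute term. The networks are block models with fixed numbers $M$ of undirected layers and $K$ of communities, and degrees of order $d\ge\log n$. For strong communities and enough columns, a decreasing penalty gives global minimizers of rank $0$, then $K$, then exactly $MK$. For weak communities that leave expected degrees unchanged, spurious factors can appear first. With $M\ge2$ and a spare column, selecting precisely the community subspace then requires a signal of order $d^{5/8}$, whereas any signal much larger than $d^{1/2}$ suffices for one layer. For isotropic signals we find the sharp constants for both global and local minimizers. Centering the layers restores the exponent $1/2$.

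**Keywords:** community detection; multi-layer network; matrix factorization; ridge penalty; rank selection

## 1. Introduction

Many systems are observed through several networks on the same nodes, and communities shared by these layers give a compact description of the system. Liu, Wang and Liu [1] estimate such communities by penalized alternating factorization (PAF). They fit layer $m$ by a product $CS_mC^T$ and cluster the rows of $C$. The number of columns of $C$ is set to the number of communities, which must be known.

Their objective includes a ridge penalty on every factor, whose role in [1] is to secure convergence. The same penalty appears in the RESCAL model for relational data [2]. Since ridge penalties on factors tend to lower the rank of the product, one might supply too many columns and let the penalty discard the surplus. What is known about this idea depends on the type of data.

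For a single matrix, a ridge penalty on three factors amounts to a Schatten-$2/3$ penalty on their product [3]. The critical points and global minimizers are described in [4,5], and the global minimizers keep the singular values above a threshold. The penalty therefore acts like a spectral estimator of the number of communities, a well-studied class [6].

For tensors, a ridge penalty on the factors of a third-order canonical polyadic decomposition induces an $\ell_{2/3}$ penalty on the component weights [7]. Related balancing effects hold in other scale-invariant models [8]. These results describe the induced penalty, but do not determine which factors a noisy network will activate.

For multi-layer networks, factorization and spectral methods are consistent when the number of communities is given [9,10]. To our knowledge, the rank selected by the ridge penalty has not been determined in this setting. The single-matrix analysis does not apply, because the layers have no common singular basis.

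In this article, we determine that rank and find an effect that is absent for one undirected layer. A large factor lowers the cost of every small factor that interacts with it. The factor describing the average degree thus switches on columns that fit random differences in degree between layers. We call these columns *ghosts*. They can enter before the communities do, so two independent copies of a network can defeat a procedure that succeeds on either copy alone.

Section 2 sets out the objective and the models, and Section 3 reduces the objective to a function of one matrix. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and Appendix A contains the proofs.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Frobenius norm of a matrix or a family of matrices, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|$ for the Euclidean norm. Limits are taken as $n\to\infty$. The symbols $\lesssim$ and $\asymp$ hide constants, and $x\ll y$ means $x=o(y)$.

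### 2.1. The Penalized Objective

Let $A_1,\dots,A_M$ be symmetric $n\times n$ adjacency matrices. With equal layer weights absorbed into the penalties, and without attributes, the objective of [1] is

$$\sum_{m}\|A_m-C_1S_mC_2^T\|^2+\lambda\|C_1-C_2\|^2+\nu\big(\|C_1\|^2+\|C_2\|^2+\|S\|^2\big),\tag{1}$$

where $C_1,C_2\in\mathbb R^{n\times k}$, $S_m\in\mathbb R^{k\times k}$ and $\nu>0$. The stopping rule of PAF requires $C_1=C_2$. We therefore study

$$H(C,S)=\sum_m\|A_m-CS_mC^T\|^2+\nu\big(2\|C\|^2+\|S\|^2\big).\tag{2}$$

Separate ridge coefficients for $C$ and $S$ reduce to this case by rescaling the factors.

### 2.2. Multi-Layer Block Models

Fix $M\ge1$, $K\ge2$ and $c_0>0$, and let $\log n\le d\le n$. The nodes form $K$ communities of at least $c_0n$ nodes each. Let $\Pi$ be the projection onto the vectors that are constant on communities. Edges are independent and there are no loops. The probability matrix $P_m$ of layer $m$ has entries between $c_0d/n$ and $\min(d/n,1-c_0)$.

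**Model I (strong communities).** Here $P_m=d\,E\Theta_mE^T$, where $E$ is an orthonormal basis of the range of $\Pi$ and $\sum_m\Theta_m^2\succeq c_0I$. This covers the networks in Settings I and III of [1].

**Model II (weak communities with balanced degrees).** Put $e=\mathbf 1/\sqrt n$, and complete it to an orthonormal basis $(e,U)$ of the range of $\Pi$. Here

$$P_m=d_m\,ee^T+\Lambda\,U\Delta_mU^T,\qquad 0\le\Lambda\ll d.$$

The symmetric matrices $\Delta_m$ are fixed, and $\sum_m\Delta_m^2$ is positive definite with operator norm $1$. The signal is *isotropic* if $\sum_m\Delta_m^2=I$. This always holds for $K=2$, and it holds for planted partitions with equal community sizes.

In Model II, let $\alpha=(d_1,\dots,d_M)^T$ and $a=|\alpha|$. Let $\tau_1^2\ge\dots\ge\tau_{M-1}^2$ be the eigenvalues of $\operatorname{diag}\big(d_m(1-d_m/n)\big)$ compressed to $\alpha^\perp$. Then $a\asymp d$ and $\tau_j\asymp\sqrt d$. For $M\ge2$, set

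$$\Lambda_*=a^{1/4}\tau_1^{3/4}\asymp d^{5/8}.$$

## 3. Learning the Number of Communities

Choose any width $k>K$, possibly growing with $n$. Minimize (2) and report $\operatorname{rank}C$. The rank could equal $K$ by coincidence, so we measure success by $\|\Pi_C-\Pi\|_{\rm op}$, where $\Pi_C$ projects onto the column space of $C$. This distance equals $1$ whenever the rank is wrong.

The matrices $S_m$ can be eliminated. Write

$$G=CC^T=\sum_{i=1}^n g_iu_iu_i^T,\qquad g_1\ge\dots\ge g_n\ge0,$$

with orthonormal $u_i$. Put $B_m=CS_mC^T$ and $R_m=A_m-B_m$. For a family such as $A$, let $A_{ij}=(u_i^TA_mu_j)_m\in\mathbb R^M$. The optimal $S$ satisfies $\nu S_m=C^TR_mC$, so

$$B_m=\frac{GR_mG}{\nu},\qquad R_{ij}=\frac{\nu A_{ij}}{\nu+g_ig_j},\qquad \min_SH=F(G):=\sum_{i,j}\frac{\nu|A_{ij}|^2}{\nu+g_ig_j}+2\nu\operatorname{tr}G.\tag{3}$$

The optimal $S$ is unique and smooth in $C$. Hence critical points and minimizers of $H$ correspond to those of $C\mapsto F(CC^T)$. We also define

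$$N=\nu^{-2}\sum_mR_mGR_m^T,\qquad \mathcal R(B)=\inf\big\{2\|C\|^2+\|S\|^2:\ CS_mC^T=B_m\text{ for all }m\big\},$$

where the infimum allows any width.

## 4. Theoretical Analysis

We begin with two deterministic facts. The first is an exact-penalty statement of the kind known for two factors [11,12].

**Proposition 1.** *For symmetric layers and $\lambda$ above a finite, data-dependent level, the global minimizers of (1) are exactly those of (2), with $C_1=C_2=C$. For every $\lambda$, a local minimizer of (1) with $C_1=C_2$ is a local minimizer of (2).*

**Proof.** Deferred to Appendix A.1. □

In the next proposition, (b) is the usual spare-column argument [13], and (d) uses the convexity argument of Kempf and Ness [14].

**Proposition 2.** *Let $(C,S)$ be a critical point of (2).*

*(a) $NC=C$.*

*(b) If it is a local minimizer and $\operatorname{rank}C<k$, then $N\preceq I$.*

*(c) If it is a local minimizer, then $\sum_m(x^TR_mx)^2\le4\nu g_1$ for every unit $x$ in the range of $C$.*

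*(d) $2\|C\|^2+\|S\|^2=\mathcal R(B)$.*

**Proof.** Deferred to Appendix A.2. □

The first theorem follows the rank as the penalty decreases.

**Theorem 1.** *In Model I there are constants $c_1,c_2>0$ such that, with high probability, every global minimizer of (2) satisfies:*

*(a) $C=0$ if $\nu\ge c_2d^{4/3}$;*

*(b) $\operatorname{rank}C=K$ if $c_2d^{5/6}\le\nu\ll d^{4/3}$, and then $\|\Pi_C-\Pi\|_{\rm op}\to0$;*

*(c) $\operatorname{rank}C=\min(k,MK)$ if $d^{2/3}\ll\nu\le c_1d^{5/6}$;*

*(d) $\operatorname{rank}C\ge\min(k,c_1n)$ if $\nu\le c_1d^{2/3}$.*

**Proof.** Deferred to Appendix A.4. □

For weak communities, we can locate the entry of each ghost.

**Theorem 2.** *In Model II there is a constant $\ell_\Delta\ge2$, depending only on $\Delta$ and equal to $2$ for isotropic signals, with the following property. Suppose that $d^{2/3}\ll\nu\ll d^{4/3}$, that $\Lambda/\nu^{3/4}\to\ell\in[0,2)\cup(\ell_\Delta,\infty)$, and that the numbers $z_j=a^{1/3}\tau_j/\nu$ stay bounded away from $1$. Put $h=1$ if $\ell<2$, and $h=K$ otherwise. With high probability, every global minimizer of (2) has*

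$$\operatorname{rank}C=\min\big\{k,\ h+\#\{j:z_j>1\}\big\}.$$

*The span of $u_1,\dots,u_h$ approaches the span of $e$ if $h=1$, and the range of $\Pi$ if $h=K$. If the rank is below $k$, the remaining eigenvectors with $g_i>0$ lie within $o(1)$ of the span of the centered degree vectors of the layers.*

**Proof.** Deferred to Appendix A.5. □

Isotropic communities thus enter at $\nu=(\Lambda/2)^{4/3}$, and the first ghost enters at $\nu=a^{1/3}\tau_1$. These levels coincide at $\Lambda=2\Lambda_*$. Our main result shows that below this point no penalty level succeeds.

**Theorem 3.** *In Model II, let $M\ge2$, $k>K$ and $\Lambda/\Lambda_*\to\kappa\in[0,\infty]$. Put $\ell_0=4\cdot3^{-3/4}\approx1.755$.*

*(a) If $\kappa>\ell_\Delta$, there is a sequence $\nu$ for which, with high probability, every global minimizer of (2) has rank $K$ and $\|\Pi_C-\Pi\|_{\rm op}\to0$.*

*(b) If $\kappa<2$, there is $\varepsilon>0$ such that, with high probability, $\|\Pi_C-\Pi\|_{\rm op}\ge\varepsilon$ for every $\nu>0$ and every global minimizer.*

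*(c) If $\kappa<\ell_0$, the conclusion of (b) holds for every local minimizer.*

*(d) If the signal is isotropic and $\kappa>\ell_0$, the conclusion of (a) holds for some local minimizer.*

*For isotropic signals, the sharp thresholds are therefore $2\Lambda_*$ for global minimizers and $\ell_0\Lambda_*$ for local minimizers.*

**Proof.** Deferred to Appendix A.6. □

The obstruction disappears if there is only one layer, or if the average degree is removed.

**Corollary 1.** *In Model II, let $\Lambda\gg\sqrt d$ and $\nu=(\Lambda/\ell)^{4/3}$, with fixed $\ell>\ell_\Delta$.*

*(a) If $M=1$, the conclusion of Theorem 3(a) holds.*

*(b) For any fixed $M$, replace $A_m$ by $(I-ee^T)A_m(I-ee^T)$. With high probability, every global minimizer then has rank $K-1$ and $\|\Pi_C-UU^T\|_{\rm op}\to0$.*

A directed layer behaves like two undirected ones.

**Corollary 2.** *Keep the probability matrices $P_m$, but draw the two orientations of each edge independently. For objective (2), Theorem 1 holds with $2MK$ in place of $MK$. Theorem 3 holds for every $M\ge1$, with $\tau_1^2=\frac12\max_md_m(1-d_m/n)$.*

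**Proof.** Both corollaries are proved in Appendix A.7. □

## 5. An Example

Take two equal communities and $M$ independent layers, with edge probabilities $(\bar d+\beta)/n$ within communities and $(\bar d-\beta)/n$ between them. Assume $\log n\le\bar d\ll n$. Then $\Lambda=\sqrt M\beta$, $a=\sqrt M\bar d$ and $\tau_j\sim\sqrt{\bar d}$. For $M\ge2$, the threshold for global minimizers is

$$\beta=2M^{-3/8}\,\bar d^{\,5/8}.$$

Let $\beta=\bar d^{\,0.6}$. With one layer, a suitable penalty selects the community subspace. With two layers, no penalty does, even at a local minimizer. At $\nu=\bar d^{\,0.82}$, every two-layer global minimizer has the apparently correct rank $2$. Its second direction, however, is asymptotically a combination of degree fluctuations and is orthogonal to the community contrast.

## 6. Conclusions

The ridge penalty in PAF can count communities. With several layers and balanced degrees, it needs a signal of order $d^{5/8}$, because the average degree activates ghosts. Centering the layers lowers the requirement to $\Lambda\gg\sqrt d$.

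These results concern the exact rank and column space of minimizers. Ghost eigenvalues are small compared with community eigenvalues when both are present, so a further thresholding step is not ruled out. We have not determined which critical point the PAF iteration reaches, or how to choose $\nu$ from data. Attributes, unequal weights and a growing number of layers also remain open.

## Appendix A. Proofs

With Corollary 2 in mind, from Appendix A.2 onward we allow each $A_m$ to be symmetric or skew-symmetric. The optimal $S_m$, $B_m$ and $R_m$ inherit this symmetry, and $|A_{ij}|=|A_{ji}|$.

### Appendix A.1. Proof of Proposition 1

Let $\Phi(C_1,C_2)$ be (1) with $\lambda=0$, minimized over $S$. It is smooth, and transposition gives $\Phi(C_1,C_2)=\Phi(C_2,C_1)$. Comparison with zero places all global minimizers in a ball that does not depend on $\lambda$. Subtracting the two stationarity equations gives

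$$4\lambda(C_1-C_2)=\nabla_1\Phi(C_2,C_1)-\nabla_1\Phi(C_1,C_2).$$

Since $\nabla_1\Phi$ is Lipschitz on the ball, $C_1=C_2$ for large $\lambda$. Both claims follow because (2) is the restriction of (1) to equal copies. □

### Appendix A.2. Proof of Proposition 2

We have $F(G)=\nu\sum_m\langle A_m,(G\otimes G+\nu)^{-1}A_m\rangle+2\nu\operatorname{tr}G$. Its gradient is $2\nu(I-N)$, which gives (a).

If $Cw=0$ and $|w|=1$, then $C+txw^T$ has Gram matrix $G+t^2xx^T$. This gives (b).

For (c), the curve $G+txx^T$ is realized by factors near $C$ for small $t$ of either sign. With $Q_m=xx^TR_mG+GR_mxx^T$, the second derivative of $F$ along it is

$$\frac2\nu\sum_m\Big(\langle Q_m,(G\otimes G+\nu)^{-1}Q_m\rangle-(x^TR_mx)^2\Big)\ge0.$$

Now use $\sum_m\|Q_m\|^2\le4g_1\nu^2x^TNx=4g_1\nu^2$.

For (d), rotate the columns of $C$ and delete the zero ones. The corresponding entries of $S$ vanish. For symmetric $Z$, the curve $(Ce^{tZ},e^{-tZ}Se^{-tZ})$ preserves $B$. Along it the penalty is a nonnegative combination of exponentials in $t$, so its stationary point $t=0$ is a minimum. By polar decomposition, $(C,S)$ has the least penalty among all $(CT,T^{-1}ST^{-T})$.

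Given any other factorization of $B$, project its columns onto the range of $C$ and append the columns of $\varepsilon C$ with zero core entries. Then rotate and delete zero columns. The result has the form $(CT,T^{-1}ST^{-T})$, and the penalty has grown by at most $O(\varepsilon^2)$. Let $\varepsilon\to0$. □

### Appendix A.3. Noise Estimates and Localization

Concatenating factorizations shows that $\mathcal R$ is subadditive. Taking $C$ to be a multiple of an orthonormal basis gives $\mathcal R(B)\lesssim\|B\|^{2/3}$ when $B$ is supported on a subspace of bounded dimension. Horn's inequality for singular values $s_j$ [15] and the arithmetic–geometric mean inequality give

$$3\sum_js_j(CS_mC^T)^{2/3}\le2\|C\|^2+\|S_m\|^2.\tag{A1}$$

Finally, $g_ig_j/(\nu+g_ig_j)\le(g_i+g_j)/(4\sqrt\nu)$, so

$$F(G)-F(0)\ge\Big(2\nu-\frac{\|\sum_mA_mA_m^T\|_{\rm op}}{2\sqrt\nu}\Big)\operatorname{tr}G.\tag{A2}$$

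**Lemma A1.** *Put $W_m=A_m-P_m$, and let $v_{mj}\asymp d$ be the variance of the degree of node $j$ in layer $m$. With high probability, $\|W_m\|_{\rm op}\lesssim\sqrt d$ and $\|W_1\|^2\gtrsim nd$. Moreover, uniformly over unit $x,y$ in the range of $\Pi$,*

$$x^TW_my=o(\sqrt d),\qquad (W_mx)^T(W_ly)=\mathbf 1_{m=l}\sum_jv_{mj}x_jy_j+o(d).$$

**Proof.** The diagonal of $P_m$ has operator norm at most $1$ and may be ignored. The operator norm bound is [16, Theorem 5.2], which applies to independent edges with probabilities at most $d/n$ and $d\ge\log n$. The Frobenius bound follows from Chebyshev's inequality.

The entries of $x,y$ are $O(n^{-1/2})$, and $x^TW_my$ has bounded variance. Each summand $(W_mx)_i(W_ly)_i$ has variance $O(d^2/n^2)$. Two distinct summands share only one pair of nodes, so their covariance is $O(d/n^3)$. Their sum has the stated mean and variance $o(d^2)$. Checking a basis gives uniformity. □

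From now on we argue deterministically along outcomes satisfying Lemma A1, and pass to subsequences freely. Dividing the data by $\nu^{3/4}$ and the factors by $\nu^{1/4}$ reduces the penalty to $1$. Both models then take the form

$$A_m=aE\Theta_mE^T+\ell_nU\Delta_mU^T+W_m,\qquad\|W_m\|_{\rm op}\lesssim\sigma:=\sqrt d/\nu^{3/4}.\tag{A3}$$

Here $E$ has $q$ columns.

- In Model I, $q=K$, $U$ is absent and $a=d/\nu^{3/4}$.
- In Model II, $E=e$, $\Theta=\alpha/|\alpha|$ and $\ell_n=\Lambda/\nu^{3/4}$. The symbols $a,\tau_j$ now denote their rescaled values, so $z_j=a^{1/3}\tau_j$.

Put $J=I-EE^T$, $P'=I-\sum_{i\le q}u_iu_i^T$ and $G'=P'GP'$. When $\ell_n\to\ell$, let $F_0$ be the function (3) for the small data $\ell\Delta$ with penalty $1$. If $U$ is absent, $F_0=0$.

**Lemma A2.** *In (A3), suppose $a\to\infty$, $\sigma\to0$ and $\ell_n\to\ell<\infty$. The case $q=0$ is allowed. For each fixed $G_*\succeq0$ there are factors $C_*$ with $U^TC_*C_*^TU=G_*$ such that every sequence $C$ with $F(CC^T)\le F(C_*C_*^T)$ satisfies:*

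*(a) $g_1,\dots,g_q\asymp a^{2/3}$, with $g_1\sim a^{2/3}$ in Model II; $\|P'-J\|=O(a^{-2/3})$; and $\|JC\|=O(1)$.*

*(b) $F_0(U^TGU)+2\|(J-UU^T)C\|^2\le F_0(G_*)+o(1)$.*

**Proof.** Use subscripts $0$ and $1$ for blocks on the ranges of $E$ and $J$, and suppress the layer index. Form $C_*$ from a nearly optimal width-$q$ factorization of $A_{00}$ and the columns $UG_*^{1/2}$. Since $\|A_{10}\|\to0$,

$$F(C_*C_*^T)\le\|A_{11}\|^2+\mathcal R(A_{00})+F_0(G_*)-F_0(0)+o(1).\tag{A4}$$

Rotate the columns of $C$ so that $E^TC=(C_0,0)$ and $JC=(L,C')$, with $C_0$ of size $q\times q$. Partition $S$ accordingly. Then $H-\|A_{11}\|^2=I_1+I_2+I_3$, where

$$\begin{aligned}
I_1&=\|A_{00}-B_{00}\|^2+2\|C_0\|^2+\|S_{00}\|^2,\\
I_2&=2\|A_{10}-B_{10}\|^2+2\|L\|^2+2\|S_{10}\|^2,\\
I_3&=\|B_{11}\|^2-2\langle A_{11},B_{11}\rangle+2\|C'\|^2+\|S_{11}\|^2.
\end{aligned}$$

With $t=\|A_{00}-B_{00}\|$, subadditivity gives $I_1\ge\mathcal R(A_{00})+t^2-O(t^{2/3})$.

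In each layer, $B_{11}$ differs from $B'=C'S_{11}C'^T$ by a matrix of rank at most $2q$. Bound its first $2q$ singular values by $s\le1+s^2$, and the others by $s\le s^2+s^{2/3}$. Interlacing and (A1) yield

$$|\langle W_{11},B_{11}\rangle|\lesssim\sigma\big(1+\|B_{11}\|^2+\|C'\|^2+\|S_{11}\|^2\big).\tag{A5}$$

The signal part of $A_{11}$ is bounded, so $I_3\ge\frac12(\|B_{11}\|^2+\|C'\|^2+\|S_{11}\|^2)-O(1)$. Comparison with (A4) shows that $t$, $B_{10}$, $B_{11}$, $L$, $C'$, $S_{10}$ and $S_{11}$ are bounded. It also gives $\|C_0\|,\|S_{00}\|\lesssim a^{1/3}$.

The layers of $B_{00}=C_0S_{00}C_0^T$, placed side by side, have least singular value of order $a$. Hence every singular value of $C_0$ has order $a^{1/3}$. Replacing $S_{00}$ by $C_0^{-1}A_{00}C_0^{-T}$ changes its squared norm by $O(a^{-1/3})$, and therefore $I_1\ge\mathcal R(A_{00})-o(1)$. Next, the identity

$$B_{10}=LC_0^{-1}B_{00}+C'S_{10}C_0^T\tag{A6}$$

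gives $\|LC_0^{-1}\|=O(a^{-2/3})$. Thus $\|L\|$ and $\|B_{11}-B'\|$ are $O(a^{-1/3})$.

Since $G=(EC_0+L)(EC_0+L)^T+C'C'^T$, the Weyl and Davis–Kahan inequalities [15] give the orders in (a). In Model II, $|B_{00}|\sim a$ and $2C_0^2+|B_{00}|^2/C_0^4\le(3+o(1))a^{2/3}$. This forces $C_0^2\sim a^{2/3}$, and so $g_1\sim a^{2/3}$.

Finally, (A4) now gives $I_3\le F_0(G_*)-F_0(0)+o(1)$. By (A5) and $\|B'\|\ge\|U^TB'U\|$,

$$I_3\ge F_0(U^TC'C'^TU)-F_0(0)+2\|(J-UU^T)C'\|^2-o(1).$$

As $\|L\|\to0$, this proves (b). □

Part (a) implies $\|P'C-JC\|\to0$. It also implies

$$G'=JGJ+o(1)\ \text{ in trace norm},\qquad \|P'A_mP'-\ell_nU\Delta_mU^T\|_{\rm op}\to0.\tag{A7}$$

Write $N=YY^T$ with $Y=(R_1G^{1/2},\dots,R_MG^{1/2})$. In the eigenbasis of $G$, row $i$ of $Y$ consists of the blocks

$$y_{ij}=\frac{\sqrt{g_j}}{1+g_ig_j}A_{ij}\in\mathbb R^M.$$

Call $i$ *active* if $g_i>0$. By Proposition 2(a), at a critical point each active row is a unit vector orthogonal to all other rows.

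### Appendix A.4. Proof of Theorem 1

For (a) and (d) we use the original units. Part (a) follows from (A2) and $\|A_m\|_{\rm op}\lesssim d$.

For (d), the two norm bounds in Lemma A1 show that $W_1$ has at least a constant multiple of $n$ eigenvalues of one sign and of modulus $\gtrsim\sqrt d$. By interlacing, so does $A_1$. If $\operatorname{rank}C<\min(k,c_1n)$ with $c_1$ small, some unit $x$ orthogonal to the range of $C$ has $|x^TA_1x|\gtrsim\sqrt d$. Then (3) gives

$$F(G+\sqrt\nu\,xx^T)-F(G)\le2\nu^{3/2}-\tfrac12(x^TA_1x)^2<0,$$

a contradiction.

For (b) and (c), use the normalization (A3), in which $a^{1/3}\sigma=d^{5/6}/\nu$. Lemma A2 and (A7) give $\operatorname{rank}C\ge K$, $\operatorname{tr}G'\to0$, and convergence of the leading eigenspace to the range of $\Pi$.

*The rank is at most $MK$.* By (A7), $\sum_{i,j>K}|y_{ij}|^2\to0$. For $i\le K$ and active $j>K$, we have $|y_{ij}|^2=(g_j/g_i)|y_{ji}|^2\le g_j/g_i$. So the blocks with $j>K$ have total norm $o(1)$. Deleting them leaves the active rows linearly independent in $\mathbb R^{MK}$.

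*Proof of (c).* Suppose $\operatorname{rank}C<\min(k,MK)$. Let $Z$ have columns $A_mu_j$, for $m\le M$ and $j\le K$. There is a unit $\xi$ with $Z\xi\in\ker G$. For $x\in\ker G$, Proposition 2(b) gives $|Z^Tx|\le g_K^{-1/2}|x|$. Taking $x=Z\xi$ gives $|Z\xi|\lesssim a^{-1/3}$.

On the other hand, $JZ$ has columns $JW_mu_j$, so Lemma A1 gives $|Z\xi|\gtrsim\sigma$. Hence $d^{5/6}/\nu\lesssim1$, which is false for small $c_1$.

*Proof of (b).* Suppose that some $i>K$ is active. Choose $x$ in the span of $u_1,\dots,u_K$ with $E^Tx=E^Tu_i$, and put $p_j=(x^TA_mu_j)_m$ for $j\le K$. Then $p_j=A_{ij}+O(\sigma)$ and $|p|\gtrsim a|x|$.

The vector $Y^TGx$ is a combination of the first $K$ rows. Its norm is $|Gx|\lesssim a^{-1/3}|p|$. By (3), its block $j\le K$ is $(p_j+o(|p|))/\sqrt{g_j}$. Orthogonality to row $i$ therefore gives

$$\sum_{j\le K}\frac{\langle y_{ij},p_j\rangle}{\sqrt{g_j}}=o(a^{-1/3}|p|).$$

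Put $s^2=\sum_{j\le K}|A_{ij}|^2$. The multipliers $\sqrt{g_j}/(1+g_ig_j)$, for $j\le K$, are comparable to one another, and $\sum_{j\le K}|y_{ij}|^2\to1$. So each multiplier has order $1/s$. The last display now yields $s\lesssim\sigma+o(s)$. Thus $1-o(1)\le\sqrt{g_1}\,s\lesssim d^{5/6}/\nu$, which is false for large $c_2$. □

### Appendix A.5. Proof of Theorem 2

In Model II, choose the sign of $u_1$ so that $u_1^Te\ge0$, and define

$$\Gamma=a^{1/3}J(W_1e,\dots,W_Me)(I-\Theta\Theta^T),\qquad D=(I+g_1G')^{-1}.$$

By Lemma A1, the nonzero singular values of $\Gamma$ are $(1+o(1))z_j$. They are mutually comparable, and $\|\Pi\Gamma\|=o(z_1)$. For $M=1$, $\Gamma=0$. Since $JW_me=JA_me$, the range of $\Gamma$ lies in the span of the centered degree vectors.

**Lemma A3.** *Suppose $a\to\infty$, $\sigma\to0$ and $\ell_n=O(1)$. At critical points satisfying Lemma A2(a), uniformly over unit $x\perp u_1$ with $x^TNx\le1$,*

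$$x^TNx=|\Gamma^TDx|^2+\sum_m|G'^{1/2}R_m^Tx|^2+o(1).$$

**Proof.** The first block of $Y^Tx$ is $t=\sqrt{g_1}\,\big((Dx)^TA_mu_1\big)_m$, and the other blocks give the displayed sum. Row $1$ is a unit vector whose first block is $\Theta+o(1)$. It is orthogonal to $Y^Tx$, so $\Theta^Tt=o(1)$.

Multiplying $t$ by $I-\Theta\Theta^T$ removes the term $a\Theta_mee^T$ exactly. In the remaining terms, replacing $u_1$ by $e$ and $Dx$ by $JDx$ costs $O(a^{-1/3})$. Since $U^Te=0$ and $|t|\le1$, we obtain $t=\Gamma^TDx+o(1)$. □

**Lemma A4.** *Under the assumptions of Lemma A3, suppose that the points are local minimizers, that $\|(I-\Pi)C\|\to0$, and that $U^TGU\to G_0$, where $G_0$ is zero or positive definite. If the $z_j$ stay away from $1$, the conclusions of Theorem 2 hold with $h=1+\operatorname{rank}G_0$.*

**Proof.** By (A7), $G'=UG_0U^T+o(1)$ in trace norm. This identifies the span of $u_1,\dots,u_h$. Let $Q$ project onto its orthogonal complement. By (3) and (A7),

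$$\|QR_mG'^{1/2}\|\le\|QA_mG'^{1/2}\|\to0,$$

because either $\operatorname{tr}G'\to0$ or $\|QU\|\to0$. Thus the sum in Lemma A3 is negligible on the range of $Q$. Also $Q\Gamma=\Gamma+o(z_1)$.

Let $\mathcal V$ be the span of the active $u_i$ with $i>h$. It is invariant under $D$, and for $x\in\mathcal V$,

$$|\Gamma^TDx|=(1+o(1))|x|\ge(1-o(1))|Dx|.$$

The min–max principle gives $\dim\mathcal V\le\#\{j:z_j>1\}$.

If the rank is below $k$, then $N\preceq I$. On $\ker G$ we have $D=I$, so $|\Gamma^Tx|\le(1+o(1))|x|$ there. This kernel has codimension $\dim\mathcal V$ in the range of $Q$, so min–max gives the reverse inequality. The rank formula follows.

It remains to locate $\mathcal V$ when the rank is below $k$. If $z_1=O(1)$, the last display shows that $D^{-1}$ is bounded. Lemma A3 gives $QNQ=D\Gamma\Gamma^TD+o(1)$, so $D^{-1}x=\Gamma\Gamma^TDx+o(1)$ for unit $x\in\mathcal V$. Hence $\mathcal V$ lies within $o(1)$ of the range of $\Gamma$. If $z_1\to\infty$, the bound on $\ker G$ places that range within $o(1)$ of $\mathcal V$, and both spaces have dimension $M-1$. □

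We now find the minimizers of $F_0$. If $\ell<2$, then (A2) shows that zero is the only one. For singular $G$ we have $F_0(G)\gtrsim\ell^2$, whereas $\min F_0\le\mathcal R(\ell\Delta)\lesssim\ell^{2/3}$. So all minimizers are positive definite when $\ell$ exceeds some $\ell_\Delta$.

In the isotropic case, $\sum_j|\Delta_{ij}|^2=1$ in every orthonormal basis. With $f(t)=2t-\ell^2t^2/(1+t^2)$,

$$F_0(G)-F_0(0)=\sum_{i,j}|\Delta_{ij}|^2\Big(f(\sqrt{g_ig_j})+(\sqrt{g_i}-\sqrt{g_j})^2\Big).\tag{A8}$$

Since $\max_{t\ge0}t/(1+t^2)^2=\ell_0^{-2}$, the function $f$ has a strict local minimizer $g_+>0$ when $\ell>\ell_0$. It is the unique global minimizer when $\ell>2$. By (A8), $g_+I$ has the same properties for $F_0$. We may therefore take $\ell_\Delta=2$.

To prove the theorem, apply Lemma A2 with $G_*$ a global minimizer of $F_0$. Part (b) shows that $\|(I-\Pi)C\|\to0$ and that every limit of $U^TGU$ minimizes $F_0$. Lemma A4 completes the proof. □

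### Appendix A.6. Proof of Theorem 3

For (a), choose $\ell\in(\ell_\Delta,\kappa)$ and $\nu=(\Lambda/\ell)^{4/3}$. Then $z_1\to(\ell/\kappa)^{4/3}<1$, and Theorem 2 applies.

For (d), make the same choice with $\ell\in(\ell_0,\kappa)$. Minimize $F(CC^T)$ subject to $U^TGU$ lying in a small closed ball around $g_+I$. Lemma A2 with $G_*=g_+I$ gives $U^TGU\to g_+I$ and $\|(I-\Pi)C\|\to0$. The constraint is eventually inactive, so we obtain local minimizers, and Lemma A4 applies.

For (b) and (c), suppose that $\kappa<\infty$ and that a sequence of local minimizers, with arbitrary penalties, has $\|\Pi_C-\Pi\|_{\rm op}\to0$. It suffices to prove $\kappa\ge\ell_0$, and $\kappa\ge2$ if the minimizers are global. The rank is $K<k$, so $N\preceq I$. In the normalization (A3),

$$\ell_n+\sigma=o(a),\qquad \ell_n=(\kappa+o(1))z_1^{3/4}.$$

*Step 1: $a\to\infty$.* The compression of $A$ to the range of $C$ has norm $(1+o(1))a$. By (3), this bounds the norms of $B$ and of the compression of $R$. Proposition 2(d) gives $\operatorname{tr}G\lesssim a^{2/3}$, and then $NC=C$ forces $a\gtrsim1$.

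Suppose that $a$ stays bounded, and take limits in the basis $u_1,\dots,u_K$. The limiting data are multiples of one symmetric rank-one matrix. We obtain symmetric $K\times K$ matrices $R_\infty,G_\infty$ such that $R_\infty+G_\infty R_\infty G_\infty$ has rank one and $R_\infty G_\infty R_\infty=I$. Then $G_\infty=R_\infty^{-2}$, so the rank-one matrix equals $R_\infty+R_\infty^{-3}$. This matrix is invertible, contradicting $K\ge2$.

*Step 2: the leading factor.* Apply Proposition 2(c) to $x=\Pi_Ce/|\Pi_Ce|$. It gives $(x^TB_mx)_m=a\Theta+o(a)$. Since $\|B\|\le(1+o(1))a$, the family $T_m=B_m-a\Theta_mee^T$ has norm $\eta=o(a)$.

Proposition 2(d) and subadditivity give $2\|C\|^2+\|S\|^2\le3a^{2/3}+O(\eta^{2/3})$. In the block notation of Lemma A2,

$$2C_0^2+|S_{00}|^2\ge3|B_{00}|^{2/3}\ge3a^{2/3}-3\eta^{2/3}.$$

Thus $C_0^2\sim a^{2/3}$, and the blocks $L$, $C'$ and $S_{10}$ have norm $O(\eta^{1/3})$. Identity (A6) and the Davis–Kahan inequality give

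$$g_1\sim a^{2/3},\qquad\vartheta:=|u_1-e|\lesssim(\eta/a)^{2/3},\qquad\|JC\|\lesssim\eta^{1/3}.\tag{A9}$$

From $N\preceq I$ we have $|R_mu_1|\le g_1^{-1/2}$, and hence $|T_mu_1|\lesssim\ell_n+\sigma+a^{-1/3}$. The bounds $|B_{ij}|\le|A_{ij}|$ for $2\le i,j\le K$ give $\|P'TP'\|\lesssim\ell_n+\sigma+a\vartheta^2$. By (A9), $a\vartheta^2=o(\eta)$. Therefore

$$\eta\lesssim\ell_n+\sigma+a^{-1/3}.\tag{A10}$$

*Step 3: excluding ghosts requires $z_1\le1+o(1)$.* Suppose $z_1\ge1$. Then (A10) gives $\eta\lesssim a^{1/4}\sigma^{3/4}$, and so $\ell_n\vartheta\lesssim\sigma(\sigma/a)^{1/4}=o(\sigma)$. By Lemma A1,

$$\big\|(I-\Pi_C)(A_1u_1,\dots,A_Mu_1)(I-\Theta\Theta^T)\big\|_{\rm op}=(1+o(1))\tau_1.$$

The inequality $N\preceq I$ bounds the left side by $g_1^{-1/2}$. Hence $z_1\le1+o(1)$.

*Step 4: retaining communities requires $\ell_n\ge\ell_0-o(1)$.* By Step 3, $\sigma\to0$, $\ell_n\le\kappa+o(1)$ and $\eta=O(1)$. So (A9) supplies the hypotheses of Lemma A3. For $2\le i\le K$ we have $\Gamma^Tu_i\to0$, because $\Gamma$ is bounded and $\|\Pi_C\Gamma\|\to0$. Lemma A3 and (A7) give

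$$\sum_{j=2}^K\frac{g_j|A_{ij}|^2}{(1+g_ig_j)^2}\to1,\qquad\sum_{j=2}^K|A_{ij}|^2\le\ell_n^2+o(1).$$

In particular, $g_2\gtrsim1$. Multiply the first relation by $g_i$, sum over $i$, and use

$$\frac{g_ig_j}{(1+g_ig_j)^2}\le\ell_0^{-2}\sqrt{g_ig_j}\le\ell_0^{-2}\,\frac{g_i+g_j}{2}.$$

This yields $\ell_n\ge\ell_0-o(1)$, and so $\kappa\ge\ell_0$.

Finally, suppose that the minimizers are global and $\kappa<2$. Every limit of $\ell_n$ is then below $2$. Lemma A2 with $G_*=0$ gives $\operatorname{tr}G'\to0$, contradicting $g_2\gtrsim1$. □

### Appendix A.7. Proofs of the Corollaries

Corollary 1(a) is Theorem 2 with $M=1$. For Corollary 1(b), the centered data have the form (A3) with $q=0$ and $\sigma\to0$. Along subsequences, Lemma A2 gives $G=UG_0U^T+o(1)$ in trace norm, with $G_0\succ0$. An active index $i\ge K$ would satisfy $1\le\sum_m|G^{1/2}A_m^Tu_i|^2\to0$, which is impossible.

For Corollary 2, split $A_m$ and $S_m$ into symmetric and skew-symmetric parts. These parts are orthogonal, so minimizing (2) over $S$ gives the function (3) for the $2M$ layers $(A_m\pm A_m^T)/2$. The skew layers carry no signal.

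The operator norm bound of Lemma A1 follows by viewing a directed graph as a bipartite graph, and the Frobenius bound again follows from Chebyshev's inequality. The same variance calculation gives the stated Gram estimates for both $W_mx$ and $W_m^Tx$, and shows that $(W_mx)^T(W_m^Ty)=o(d)$. Thus the $2M$ noise matrices satisfy the nondegeneracy used in Theorem 1(c).

In Model II, the vectors $(W_m\pm W_m^T)e/2$ are asymptotically orthogonal, with squared norms $(\frac12+o(1))d_m(1-d_m/n)$. The vector $\Theta$ vanishes on the skew layers, so compression to $\Theta^\perp$ gives the stated $\tau_1$. The preceding proofs now apply to these $2M$ layers. □
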